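\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Regf}{\mathrm{Reg}^{\mathrm{fr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\algo}{\textsc{Ladder}}

\title{The Price of Using Learners' Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster repeatedly follows one of $N$ experts. Each expert is a black-box learner with regret $O(n^\beta)$ after $n$ learning steps, and it learns only when selected. Singla, Hassani and Krause (2017) showed that a forecaster who may block feedback can achieve regret $O((NT)^{1/(2-\beta)})$ for $\beta>0$. They asked whether $\sqrt T$ is possible for $\beta=1/2$, and how much coordination is needed.

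We determine the minimax regret when the forecaster may block feedback and reset each expert at most $k$ times. Their protocol is the case $k=0$. Up to factors depending only on the experts' regret parameters, the answer is
\[
\sqrt{NT}+N^{1-\theta_k}T^{\theta_k},\qquad \theta_k=\frac{1}{1+(1-\beta)+\dots+(1-\beta)^{k+1}} .
\]
For $\beta=1/2$, blocking alone gives $\Theta(N^{1/3}T^{2/3})$, and $T^{2/3}$ is unavoidable even for experts running \textsc{Hedge}. One reset gives $\Theta(N^{3/7}T^{4/7})$. To reach $\sqrt{NT}$, $\log_2\log(T/N)\pm O(1)$ resets are necessary and sufficient. For experts with an interval regret guarantee, such as projected gradient descent, blocking alone gives minimax regret $\Theta(\sqrt{NT\log(2T/N)})$.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, neglecting an arm costs the forecaster information. If the arm is itself a learning algorithm, neglect also changes how the arm behaves later. \citet{singla} formalized this situation. They proved that regret can be linear without coordination, and that it becomes sublinear once the forecaster may withhold some of the experts' feedback. We take up the quantitative question that their work leaves open:
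\begin{quote}
\emph{What is the least regret that a given amount of control over the experts can buy?}
\end{quote}

\subsection{Motivating Applications}

The running example of \citet{singla} is a site that aggregates deals from marketplaces which adapt to user responses. The same structure appears when a device sends jobs to servers that tune themselves \citep{hou}, and when one combines existing bandit algorithms \citep{agarwal}. The forecaster often cannot change an expert's code, give it weighted data, or run copies of it. It may still be able to drop a response, or occasionally to ask the expert to start afresh. Starting afresh discards everything the expert has learned, so one would like to do it rarely.

\subsection{Blocking and Resetting: Challenges and Our Results}

\textbf{The interaction model.} We keep the protocol of \citet{singla}, including the power to block feedback, and add a budget of $k\ge0$ resets per expert. The forecaster competes with the best policy of the best expert in hindsight.

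\textbf{Challenges and hardness results.} An expert needs much feedback to become accurate, but much feedback also makes it slow to change its mind. If it later performs badly, the forecaster must either pay to retrain it or risk missing its recovery. A reset resolves this conflict once, after which it recurs at a coarser accuracy. Theorem~\ref{thm:lower} turns this into a lower bound for all $N$, $T$, $k$ and $\beta$. Theorem~\ref{thm:hedge} shows that the obstruction is present for \textsc{Hedge}. Thus the answer to the $\sqrt T$ question of \citet{singla} is negative in general.

\textbf{Matching guarantees.} Our algorithm \algo{} attains the lower bound for every $k$, with no logarithmic loss (Theorem~\ref{thm:main}). Without any resets, it also attains the optimal rate for experts with an interval regret guarantee (Theorem~\ref{thm:interval}). This class contains projected gradient descent, one of the two families treated by \citet{singla}. For that family their $T^{2/3}$ improves to $\sqrt{T\log T}$ within their own protocol. For $\beta=1/2$ the picture is as follows.

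\begin{center}
\begin{tabular}{lll}
\hline
 & Control over the experts & Regret\\
\hline
\citet{singla} & blocking & $O(N^{2/3}T^{2/3})$\\
Corralling (see below) & weights, or $O(\log T)$ restarts or copies & $\widetilde O(\sqrt{NT})$\\
\hline
This paper & blocking & $\Theta(N^{1/3}T^{2/3})$\\
 & blocking, one reset & $\Theta(N^{3/7}T^{4/7})$\\
 & blocking, $\log_2\log(T/N)$ resets & $\Theta(\sqrt{NT})$\\
 & blocking (interval experts) & $\Theta(\sqrt{NT\log(2T/N)})$\\
\hline
\end{tabular}
\end{center}

\textbf{Connections to existing results.} With enough control over the experts, regret of order $\sqrt{NT}+N^{1-\beta}T^\beta$ is known, and we do not claim that limiting rate as new. \textsc{Corral} \citep{agarwal} obtains it up to logarithms for experts that are stable under importance weighting. One version restarts an expert whenever the range of its weights doubles. \citet{foster} improve the logarithmic factors. For square-root rates, \citet{jin} remove the stability assumption by thinning the feedback and running logarithmically many copies of each expert. We reach the limiting rate with a single unmodified copy and exponentially fewer restarts. To our knowledge, the trade-off in $k$, the lower bounds that depend on $k$, and the result for interval experts are new.

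For $k=0$, our upper bound improves the theorem of \citet{singla} by a factor $N^{\beta/(2-\beta)}$. This part is modest. For large $T$ it can be extracted from their proof, and the same exponent of $N$ appears for stochastic problems in \citet{pacchiano}. The new point at $k=0$ is that both exponents are optimal.

\section{The Model}

There are $N\ge2$ experts and $T\ge N$ rounds. For $\beta\in[0,1)$ and an integer $k\ge0$, write
\[
\tau=T/N,\qquad \Lambda=\log_2(2\tau),\qquad \gamma=1-\beta,\qquad \theta_k=(1+\gamma+\dots+\gamma^{k+1})^{-1}.
\]
Then $\theta_0=1/(2-\beta)$, and $\theta_k$ decreases to $\beta$.

\subsection{Specification of the Interaction}

An oblivious adversary fixes, for each round $t$, a context $x^t$, a loss function $\ell^t$ with values in $[0,1]$, and a feedback function $f^t$. The functions are hidden from the forecaster. Each expert has a \emph{history}, which is initially empty. Round $t$ proceeds as follows.
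\begin{enumerate}
\item The forecaster may \emph{reset} experts, which empties their histories. Each expert may be reset at most $k$ times in total.
\item The forecaster selects an expert $j^t$, plays its recommendation $a^t$, and observes $\ell^t(a^t)$.
\item The forecaster either \emph{blocks} the feedback or \emph{feeds} the expert. In the latter case $(a^t,x^t,f^t(a^t))$ is appended to the history of $j^t$. No other history changes.
\end{enumerate}

\subsection{Specification of the Experts}

A recommendation is a function of the context, the expert's history and a fresh random seed. Expert $j$ has a class $\Pi_j$ of comparison policies. We write $\ell^t(u)$ for the expected loss of policy $u$ in context $x^t$. The expert also has a set of \emph{admissible} rounds $(\ell,f,x)$ for which it is designed, for example convex losses with gradient feedback. The adversary uses admissible rounds, in any order.

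Start expert $j$ from a history of length $n'$. Run it alone on a fixed admissible sequence of length $n$, feeding it at every step. Consider the requirement that, for all such sequences, all $u\in\Pi_j$ and all stopping times $\nu\le n$,
\begin{equation}\label{eq:expert}
\E\sum_{s=1}^{\nu}\big(\ell^s(a^s)-\ell^s(u)\big)\le C\,(n'+n)^\beta .
\end{equation}
Here $C\ge1$, and the event $\{\nu\ge s\}$ may depend on the first $s-1$ seeds and on independent randomness.

\textbf{No-regret experts.} The expert is \emph{$(\beta,C)$-no-regret} if \eqref{eq:expert} holds for the empty history. This is the usual anytime guarantee; \citet{jin} use a similar form. \textsc{Hedge} and \textsc{Exp3} with decreasing learning rates satisfy it with $\beta=1/2$, by their standard analyses and optional stopping.

\textbf{Interval experts.} The expert is a \emph{$(\beta,C)$-interval expert} if \eqref{eq:expert} holds for every history it can reach. This is a weak form of adaptive regret \citep{hazan}: the bound involves the expert's whole age $n'+n$.

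The forecaster knows $T$, $\beta$ and $C$.

\subsection{Our Objective: Minimax Regret}

The regret of the forecaster is
\[
\Reg=\E\sum_{t=1}^T\ell^t(a^t)-\min_{j}\inf_{u\in\Pi_j}\sum_{t=1}^T\ell^t(u).
\]
\citet{singla} compare instead with each expert's \emph{frozen policy}, the policy it holds after being fed the entire sequence. We write $\Regf$ for that regret. If frozen policies are mixtures of members of $\Pi_j$, as they are for all the learners named in this paper, then $\Regf\le\Reg$.

They call an expert \emph{smooth} if, when each round is fed independently with probability $\alpha$, its expected regret over all $T$ rounds against its frozen policy is at most $CT(\alpha T)^{\beta-1}$. For $k=0$ we prove the minimax rate under their definitions as well as ours. Our upper bounds for $k\ge1$ need \eqref{eq:expert}, because a reset expert must compete with a policy chosen for the whole sequence.

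\section{Hardness Results}

The following bounds hold even if the forecaster knows the experts' algorithms.

\begin{theorem}\label{thm:lower}
For each $\beta\in[0,1)$ there is $c_\beta>0$ such that the following hold for all $T\ge N\ge2$.
\begin{enumerate}
\item[(a)] For every $k\ge0$ and every forecaster with at most $k$ resets per expert, there are $(\beta,1)$-no-regret experts and a sequence with
\[
\Reg\ge c_\beta\big(\sqrt{NT}+N^{1-\theta_k}T^{\theta_k}\big).
\]
These experts are smooth. For $k=0$ the bound also holds for $\Regf$, once $T/N$ exceeds a constant depending on $\beta$.
\item[(b)] For every forecaster without resets, there are $(\beta,1)$-interval experts and a sequence with
\[
\Reg\ge c_\beta\big(\sqrt{NT}+T^\beta(N\Lambda)^{1-\beta}\big).
\]
\end{enumerate}
\end{theorem}

We outline (a); the proof is in Appendix~\ref{app:lower}. Time is divided into $k+2$ phases with gaps $\eps_0<\dots<\eps_{k+1}=1$. In phase $i$ the learning experts look worse than a safe expert by order $\eps_i$. Any one of them may hide an action that is better by the same order, and about $\eps_i^{-1/\gamma}$ feedbacks are needed to reveal it. A good forecaster must therefore test most experts in every phase.

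The action hidden in phase $i$ is slightly bad in phase $i-1$, so the previous test has trained the expert against it. Without a reset, undoing that training costs about $\eps_i\eps_{i-1}^{-1/\gamma}$. There are $k+1$ transitions and only $k$ resets. Balancing $N$ times this cost against $T\eps_0$ gives $\theta_k$.

The experts in that proof are built for the purpose. For $k=0$ and $\beta=1/2$, a standard expert with unrestricted losses suffices. By \textsc{Hedge} we mean the expert that sees the losses of all its actions when fed. After $n\ge1$ learning steps it plays $a$ with probability proportional to $\exp(-L(a)/\sqrt n)$, where $L(a)$ is the total loss of $a$ in its history. Initially it plays uniformly.

\begin{theorem}\label{thm:hedge}
Let one expert run \textsc{Hedge} on three actions and let a second expert have a single action. For every forecaster without resets there is a sequence on which both $\Reg$ and $\Regf$ are $\Omega(T^{2/3})$.
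\end{theorem}

The proof is in Appendix~\ref{app:hedge}.

\section{Our Algorithm \algo}

\subsection{A Ladder of Feedback Rates}

\citet{singla} use blocking to feed every expert at one constant rate. We use the same device with several rates $q_0>\dots>q_m$. Each expert starts at level $0$, where it is fed often. It moves to the next level, and is reset, only after it has fallen far behind. By then the forecaster's lead is large enough to pay for the expert's slower learning at the new level.

To preserve this lead, we subtract a bonus $b_i$ from the expert's estimated loss when it enters level $i$. Paying for an expert's regret with negative regret of the forecaster is the idea of \citet{agarwal}. Producing it by bonuses follows \citet{foster} and \citet{luo}. Our additions are the spacing of the levels and a selection rule that supports all the rates without a logarithmic overhead.

\subsection{Algorithm \algo}

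The parameters are rates $q_0>\dots>q_m>0$ with $Nq_m\le1/2$, and bonuses $b_1,\dots,b_m>0$. Put $h_0=\sqrt{NT}$ and $h_i=h_{i-1}+b_i$. For $g>0$ define
\[
\phi(g)=q_m+\frac{T}{g^2}+\sum_{i=0}^{m-1}\frac{4q_ih_{i+1}^2}{(g+h_{i+1})^2}.
\]
This function decreases continuously from $\infty$ to $q_m$. So for each $L\in\mathbb R^N$ there is a unique $\lambda<\min_jL_j$ with $\sum_j\phi(L_j-\lambda)=1$. Write $g_j(L)=L_j-\lambda$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm \algo.} Set the score $L_j=0$ and the level $i_j=0$ for all $j$. In round $t$:
\begin{enumerate}
\item While some $j$ has $i_j<m$ and $g_j(L)>h_{i_j+1}$: increase $i_j$ by one, then subtract $b_{i_j}$ from $L_j$ and reset expert $j$.
\item Select $j=j^t$ with probability $p_j=\phi(g_j(L))$, and play its recommendation $a^t$.
\item Add $\ell^t(a^t)/p_j$ to $L_j$.
\item Feed expert $j$ with probability $q_{i_j}/p_j$. Otherwise block.
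\end{enumerate}
\end{minipage}}
\end{center}

After line 1, each $j$ has $i_j=m$ or $g_j\le h_{i_j+1}$. In both cases $p_j\ge q_{i_j}$, so line 4 is well defined. An expert at level $i$ is therefore fed with probability exactly $q_i$. Each expert is reset at most $m$ times.

\subsection{Theoretical Guarantees}

\subsubsection{Learning Dynamics}

Two elementary facts relate our classes of experts to those of \citet{singla}. The second is the argument of \citet{zinkevich} applied to an interval. Appendix~\ref{app:prop} has the proofs.

\begin{proposition}\label{prop:dynamics}
(a) A $(\beta,C)$-no-regret expert whose frozen policies are mixtures of members of $\Pi_j$ is smooth.

(b) Consider convex losses on a closed convex set of diameter $D$, with subgradients of norm at most $G$. Projected gradient descent with steps $D/(G\sqrt s)$ is a $(\frac12,\max\{1,\frac32DG\})$-interval expert with respect to the constant actions.
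\end{proposition}

\subsubsection{Regret Guarantees of \algo}

Given $k$, let $r=\tau^{\max\{1/2,\theta_k\}}$. If $r>\tau/4$, every forecaster has regret at most $T<4Nr$, and we play arbitrarily. Otherwise set
\begin{equation}\label{eq:params}
e_0=\frac r\tau,\quad e_{i+1}=r\,e_i^{1/\gamma},\quad \eps_i=2^ie_i,\quad q_i=\frac{\eps_i^{-1/\gamma}}{T},\quad b_i=2CT\eps_i ,
\end{equation}
and let $m\ge0$ be the least index with $\eps_{m+1}\ge1$.

\begin{theorem}\label{thm:main}
Suppose that the best expert is $(\beta,C)$-no-regret. With the parameters \eqref{eq:params}, \algo{} resets each expert at most $k$ times, and for all $T\ge N\ge2$,
\[
\Reg\le250\,C\,\max\big\{\sqrt{NT},\ N^{1-\theta_k}T^{\theta_k}\big\}.
\]
For $k=0$ the same bound holds for $\Regf$, assuming only that the expert with the best frozen policy is smooth.
\end{theorem}

For interval experts we omit the reset in line 1, but keep the levels and bonuses. If $\tau<4$, then $T<2\sqrt{NT}$ and we play arbitrarily. Otherwise set
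\begin{equation}\label{eq:params2}
q_i=\frac{2^{-i}}{N\Lambda},\qquad b_i=\frac{4C(\tau/\Lambda)^\beta}{q_i},
\end{equation}
and let $m\ge0$ be the least index with $q_m\le1/\sqrt{NT}$.

\begin{theorem}\label{thm:interval}
Suppose that the best expert is a $(\beta,C)$-interval expert. With the parameters \eqref{eq:params2} and no resets, \algo{} has
\[
\Reg\le130\,C\big(\sqrt{NT}+T^\beta(N\Lambda)^{1-\beta}\big).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}. They match the two parts of Theorem~\ref{thm:lower}. Since no constant depends on $k$, we can read off how many resets are useful.

\begin{corollary}
Fix $\beta$ and $C$, and let $T/N\to\infty$. With unlimited resets the minimax regret is $\Theta(\sqrt{NT}+N^{1-\beta}T^\beta)$. For $\beta\ge1/2$, this rate is attainable with $k$ resets per expert if and only if $k\ge\log_{1/\gamma}\ln(T/N)-O(1)$. For $\beta<1/2$, it is attainable if and only if $\gamma+\dots+\gamma^{k+1}\ge1$.
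\end{corollary}

\begin{proof}
The minimax regret is $\Theta(N\tau^{\max\{1/2,\theta_k\}})$, uniformly in $k$. Since $\theta_k-\beta=\theta_k\gamma^{k+2}$, we have $\tau^{\theta_k}=\tau^\beta\exp(\theta_k\gamma^{k+2}\ln\tau)$. This gives the first two claims. The condition in the last claim says that $\theta_k\le1/2$.
\end{proof}

\section{Background and Related Work}

\subsection{Background}

\textbf{Experts and bandits.} \textsc{Hedge} is due to \citet{freund} and \textsc{Exp3} to \citet{auer}. Our selection rule is an implicitly normalized forecaster in the sense of \citet{audibert}, and the term $T/g^2$ in $\phi$ is their minimax optimal choice.

We use one outside result without proof. For every algorithm for $N$-armed adversarial bandits with losses in $[0,1]$, some sequence of length $T$ forces expected regret at least $\frac1{20}\min\{\sqrt{NT},T\}$ \citep[Theorem 5.1]{auer}.

\subsection{Related Work}

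\textbf{Combining adversarial learners.} \citet{maillard} obtained $T^{2/3}$ regret by running \textsc{Exp4} over \textsc{Exp3} experts. Corralling improved this to $\sqrt T$, as discussed in the introduction. The linear lower bound of \citet{agarwal} concerns experts whose guarantee holds in a particular environment. Our experts keep their guarantee on all admissible sequences. \citet{hou} studies trees of learners that pass selection probabilities downwards, and proves a lower bound for a restricted class of policies. For two stages that bound is of order $\sqrt T$.

\textbf{Stochastic model selection.} In stochastic environments, regret $\widetilde O(\sqrt{NT}+N^{1-\beta}T^\beta)$ is possible without resets \citep{cutkosky,latypov}. Theorem~\ref{thm:lower} separates the adversarial problem from this one. Its mechanism, a history that misleads the expert later, goes back to the hardness example of \citet{singla}. That example rules out forecasters that cannot block.

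\textbf{Batched bandits.} For $\beta=1/2$, the exponent $\theta_k=1/(2-2^{-k-1})$ is also that of stochastic bandits with $k+2$ batches \citep{perchet,gao}. The recursion in \eqref{eq:params} resembles their grids. The constraint is different, since our forecaster adapts in every round.

\section{Conclusions}

Blocking alone yields minimax regret of order $N^{(1-\beta)/(2-\beta)}T^{1/(2-\beta)}$. To do better, one needs more control over the experts or a stronger guarantee from them. We have found the exact rate for any number of resets, and for interval guarantees without resets.

Our algorithm needs to know $\beta$, and our lower bounds use the fact that the forecaster does not see the experts' private feedback. The minimax rates without these assumptions remain open, as does the rate with a bounded number of parallel copies of each expert.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

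An expert with a single action is a smooth interval expert, and resets do not affect it. The bound of \citet{auer} therefore gives $\Reg=\Regf\ge\sqrt{NT}/20$ in both parts. This settles $\beta=0$. Assume from now on that $\beta>0$. It suffices to prove the second term of each bound.

\paragraph{Step 1. The experts.}
Expert $N$ has one action, with loss $1/2$. The other experts, called \emph{learners}, each have their own copy of the action set $[0,1]$ and compete with constant actions. An admissible round for a learner is given by $c\in[0,1]$ and a signal $z\in[-1,1]$. The feedback is $z$, and the loss is
\[
\ell(w)=\tfrac12+\kappa\big(c+|z|w^2-2zw\big)\in[0,1],\qquad\kappa=\beta/8 .
\]
For a history with signals $z_1,z_2,\dots$, put
\[
\psi_s(w)=|z_s|w^2-2z_sw,\qquad S_n=\sum_{s\le n}z_s,\qquad Q_n=\sum_{s\le n}|z_s|.
\]
The sum $\sum_{s\le n}\psi_s$ is minimized over $[0,1]$ at $w_n=(S_n)_+/Q_n$, where $0/0=0$. Its minimum is $-G_n$, where $G_n=(S_n)_+^2/Q_n\le(S_n)_+$.

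A learner with empty history is \emph{asleep}, and it recommends $0$ until it wakes up.

\emph{In part (a)}, it wakes up after the first step $\sigma$ with $S_\sigma>\sigma^\beta$. From then on it recommends $w_n$ when its history has length $n$. For $n\le\sigma$ its regret on the functions $\psi_s$ is $G_n\le(n-1)^\beta+1\le2n^\beta$. A step $s>\sigma$ increases this regret by
\[
\psi_s(w_{s-1})+G_s-G_{s-1}\le\psi_s(w_{s-1})-\psi_s(w_s)\le4|w_s-w_{s-1}|\le\frac{8|z_s|}{Q_s}\le8\ln\frac{Q_s}{Q_{s-1}} .
\]
Since $Q_\sigma\ge1$, these increases total at most $8\ln n\le3n^\beta/\beta$. The regret on the losses is thus at most $\kappa(2+3/\beta)n^\beta\le n^\beta$ for every $n$. So the learner is $(\beta,1)$-no-regret, and it is smooth by Proposition~\ref{prop:dynamics}(a).

\emph{In part (b)}, we may assume $\beta\ge1/2$, since otherwise $T^\beta(N\Lambda)^\gamma=O_\beta(\sqrt{NT})$. The learner wakes up after the first step $\sigma$ with $\sum_{s\le\sigma}(z_s)_+>\sigma^\beta$. From then on it follows projected gradient descent on the functions $\psi_s$ of its whole history, with $D=1$ and $G=4$. Consider any interval within the first $n$ steps. Since $\psi_s(0)-\psi_s(w)\le(z_s)_+$, the sleeping part contributes regret at most $2n^\beta$. The rest contributes at most $6\sqrt n$, by the pathwise bound in Appendix~\ref{app:prop}. As $8\kappa\le1$, the learner is a $(\beta,1)$-interval expert.

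\paragraph{Step 2. Loss sequences.}
The construction has three kinds of parameters: an integer $m\ge0$ with $2^m\le T/2$; gaps $\eps_0,\dots,\eps_m\in(0,1]$ with $\eps_{i+1}\ge16\eps_i$; and deficits $\delta_1,\dots,\delta_m\in[0,1]$. In part (b) all deficits are zero. Put $\eps_{-1}=\delta_0=0$.

Let $T_0$ be the largest power of two not exceeding $T/2$, so that $T_0>T/4$. The game begins with consecutive phases $0,\dots,m$ of lengths $T_i=2^{-i}T_0$. Note that $\eps_{i+1}T_{i+1}\ge8\eps_iT_i$.
\begin{itemize}
\item In the \emph{null scenario}, every learner has $(c,z)=(\eps_i/2,0)$ in phase $i$, and $(0,0)$ after phase $m$.
\item \emph{Scenario $(j,i)$}, for $j<N$ and $0\le i\le m$, differs as follows. Learner $j$ has $z=-\delta_i$ in phase $i-1$ (if $i\ge1$) and $z=\eps_i$ in phase $i$. After phase $i$, all learners have $(c,z)=(0,0)$.
\end{itemize}
From now on we subtract $1/2$ from all losses and divide by $\kappa$. Let $R$ be the forecaster's largest regret over these scenarios, in the new units.

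\paragraph{Step 3. Execution behavior.}
Use the same random bits for the forecaster in all scenarios. The following objects are defined on the null run. Let $M_{j,i}$ be the number of selections of learner $j$ in phase $i$. Let $A_{j,i}$ be the event that, just after some learning step in phase $i$, the history of $j$ satisfies
\begin{equation}\label{eq:test}
\mu_i\eps_i-\mu_{i-1}\delta_i>n^\beta .
\end{equation}
Here $n$ is the length of the history and $\mu_i$ is the number of its entries from phase $i$, with $\mu_{-1}=0$. Since $n\ge\mu_i$, condition \eqref{eq:test} implies
\begin{equation}\label{eq:many}
\mu_i>\eps_i^{-1/\gamma}.
\end{equation}

No learner wakes up in the null scenario. Comparing with expert $N$ gives
\begin{equation}\label{eq:null}
R\ge\frac12\sum_{j<N}\sum_{i=0}^m\eps_i\,\E M_{j,i}.
\end{equation}

In scenario $(j,i)$, only learner $j$ can wake up, and not before phase $i$. A sleeping learner's loss does not depend on its signal. The forecaster therefore sees and does the same as in the null run until $j$ wakes up or phase $i$ ends. Consequently, $j$ wakes up in phase $i$ exactly on $A_{j,i}$.

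Negative losses are available only from an awake learner $j$ in phase $i$, and they are at least $-\eps_i/2$. So the forecaster's expected total loss is at least $-\Pr(A_{j,i})\eps_iT_i/2$. Action $w=1$ of learner $j$ has total loss
\[
\frac12\sum_{i'<i}\eps_{i'}T_{i'}+6\delta_iT_i-\frac12\eps_iT_i .
\]
Using $\sum_{i'<i}\eps_{i'}T_{i'}\le\frac{16}7\eps_{i-1}T_i$, we obtain
\begin{equation}\label{eq:alt}
\Pr(A_{j,i}^c)\le\frac{2R}{\eps_iT_i}+\frac{3\eps_{i-1}+12\delta_i}{\eps_i}.
\end{equation}

\paragraph{Step 4. Any number of resets.}
Take $m=0$ and $\eps_0=(4\tau)^{-\gamma}$. By \eqref{eq:many}, $A_{j,0}$ requires more than $4\tau$ selections of $j$. It can thus hold for at most $N/4\le(N-1)/2$ learners at once. Some $j$ has $\Pr(A_{j,0}^c)\ge1/2$, and \eqref{eq:alt} gives
\begin{equation}\label{eq:base}
R\ge\eps_0T_0/4\ge N\tau^\beta/64 .
\end{equation}

\paragraph{Step 5. At most $k$ resets.}
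Put $r=\tau^{\theta_k}$, $\eta_i=2^{-i-7}$ and $a=\prod_{i\ge1}\eta_i^{\gamma^i}$. Since $\gamma<1$, the constant $a$ lies in $(0,1)$, and it depends only on $\beta$. We claim that $R\ge aNr/64$ for suitable parameters. If $ar\le\tau^\beta$, this follows from \eqref{eq:base}.

Suppose that $ar>\tau^\beta$. Take $m=k+1$ and define, going backwards,
\[
\eps_m=1,\qquad\delta_i=\eta_i\eps_i,\qquad\eps_{i-1}=(\delta_i/r)^\gamma .
\]
Since $r^{\gamma+\dots+\gamma^m}=\tau/r$,
\[
\eps_0=\prod_{i=1}^m(\eta_i/r)^{\gamma^i}\ge\frac{ar}\tau>\tau^{-\gamma}>r^{-\gamma/\beta}.
\]
Whenever $\eps_{i-1}\ge r^{-\gamma/\beta}$, we have $\delta_i=r\eps_{i-1}^{1/\gamma}\ge\eps_{i-1}$. By induction, $\eps_{i-1}\le\delta_i=\eta_i\eps_i$ for all $i\ge1$. In particular $\eps_i\ge2^8\eps_{i-1}$ and $2^m\le1/\eps_0\le\tau\le T/2$, so the parameters are valid.

If $R>\eps_0T_0/16$, the claim holds. Otherwise \eqref{eq:alt} gives, for every learner $j$,
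\[
\sum_{i=0}^m\Pr(A_{j,i}^c)\le\frac18\cdot\frac87+15\sum_{i\ge1}\eta_i<\frac12 .
\]
On the event $\bigcap_iA_{j,i}$, let $t_i$ be the first time in phase $i$ at which \eqref{eq:test} holds. The times $t_0<\dots<t_m$ enclose $k+1$ intervals. So for some $i\ge1$, learner $j$ is not reset between $t_{i-1}$ and $t_i$.

By \eqref{eq:many}, its history at time $t_{i-1}$ contains more than $\eps_{i-1}^{-1/\gamma}=r/\delta_i$ entries from phase $i-1$. They are still present at time $t_i$. Hence \eqref{eq:test} gives $\eps_iM_{j,i}>\mu_{i-1}\delta_i>r$. By \eqref{eq:null}, $R\ge(N-1)r/4\ge Nr/8$. This proves the claim, and with it part (a) for $\Reg$.

For $\Regf$, feed a learner the whole sequence. If it wakes up, its frozen policy is its best constant action. If not, its frozen policy is worse by $\kappa G_T\le T^\beta$ in the original units. Thus $\Regf\ge\Reg-T^\beta$. Since $T^\beta\le N\tau^\beta$ and $\theta_0>\beta$, the correction is negligible for $k=0$ and large $\tau$.

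\paragraph{Step 6. Interval experts.}
For $\tau$ bounded in terms of $\beta$, the $\sqrt{NT}$ bound suffices, so let $\tau$ be large. Take
\[
n_0=\tau/\Lambda,\qquad\eps_i=16^in_0^{-\gamma},\qquad m=\lfloor\gamma\log_{16}n_0\rfloor\ge\gamma\Lambda/8 .
\]
These parameters are valid, and $T\eps_0=N\Lambda n_0^\beta=T^\beta(N\Lambda)^\gamma$. If $R>\eps_0T_0/16$, we are done. Otherwise \eqref{eq:alt} gives, for $1\le i\le m$,
\[
\Pr(A_{j,0}\cap A_{j,i})\ge1-\tfrac18-\tfrac1{64}-\tfrac3{16}>\tfrac12 .
\]
There are no resets, so on $A_{j,0}$ the history has length greater than $n_0$ in all later phases, by \eqref{eq:many}. On the intersection, \eqref{eq:test} therefore gives $\eps_iM_{j,i}>n_0^\beta$. By \eqref{eq:null},
\[
R\ge(N-1)m\,n_0^\beta/4\ge\gamma N\Lambda n_0^\beta/64 .
\]
This proves part (b). \qed

\section{Proof of Theorem~\ref{thm:hedge}}\label{app:hedge}

\paragraph{Loss sequences.}
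\textsc{Hedge} has actions $a_1,a_2,a_3$, and the other expert has action $b$. Let $T$ be large, $T_1=\lfloor T/8\rfloor$ and $\eps=(96T_1)^{-1/3}$. Three scenarios share the first $T_1$ rounds, which we call \emph{early}. The remaining rounds are \emph{late}.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $a_1$ & $a_2$ & $a_3$ & $b$\\
\hline
Early rounds & $1/2-\eps$ & $1/2$ & $1$ & $1/2$\\
Late rounds, scenario 0 & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
Late rounds, scenario 1 & $1$ & $1$ & $1$ & $1/2$\\
Late rounds, scenario 2 & $1$ & $1$ & $0$ & $1/2$\\
\hline
\end{tabular}
\end{center}
Suppose, for a contradiction, that $\Reg\le\eps T_1/32$ in all three.

\paragraph{Execution behavior.}
Let $A$ be the event that \textsc{Hedge} is fed in more than $\eps^{-2}$ early rounds. In an early round with history length at most $\eps^{-2}$, it recommends $a_1$ with probability at most $e/(1+e)<3/4$. The regret in scenario 0 is therefore at least $\Pr(A^c)\eps T_1/4$. Hence $\Pr(A^c)\le1/8$.

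Let $M$ be the number of late selections of \textsc{Hedge} in scenario 1. The regret against $b$ is at least $\E M/2-\eps T_1$, so $\E M\le3\eps T_1$. By Markov's inequality, $\Pr(M>\eps^{-2}/4)\le12\eps^3T_1=1/8$.

Couple scenarios 1 and 2 as follows. The forecaster uses the same random bits. In each round \textsc{Hedge} uses one common uniform variable to decide whether to recommend $a_3$, and a second to choose between $a_1$ and $a_2$. These two actions have the same losses in both scenarios. So the selections, blocking decisions and observed losses agree until one of the runs plays $a_3$ in a late round.

Consider a history with $n>\eps^{-2}$ early entries and $\mu\le\eps^{-2}/4$ late entries. In either scenario $L(a_3)-L(a_2)\ge n/2-\mu\ge n/4$. The probability of recommending $a_3$ is at most
\[
\exp\Big(-\frac{n/4}{\sqrt{5n/4}}\Big)\le e^{-1/(5\eps)}.
\]
On $A\cap\{M\le\eps^{-2}/4\}$, the first late play of $a_3$ in either run must come from such a history. By a union bound, scenario 2 has no late play of $a_3$ with probability at least $3/4-2Te^{-1/(5\eps)}\ge1/2$.

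\paragraph{The regret.}
The forecaster's expected loss in scenario 2 is thus at least $(T-T_1)/4\ge7T/32$, whereas $a_3$ has total loss at most $T/8$. This contradicts our supposition. So some scenario has $\Reg>\eps T_1/32=\Omega(T^{2/3})$.

Let $L$ now be the vector of total losses of $a_1,a_2,a_3$. The frozen policy $p$ of \textsc{Hedge} minimizes $\langle p,L\rangle-\sqrt T\,H(p)$, where $H$ is the entropy. Therefore $\langle p,L\rangle\le\min_aL(a)+\sqrt T\ln3$, and $\Regf\ge\Reg-\sqrt T\ln3$. \qed

\section{Proof of Proposition~\ref{prop:dynamics}}\label{app:prop}

\paragraph{Smoothness.}
Fix $u\in\Pi_j$. Let $\Delta^t$ be the loss of the expert's recommendation in round $t$ minus $\ell^t(u)$. Let $K$ be the set of fed rounds. The event $\{t\in K\}$ is independent of $\Delta^t$. Conditioning on $K$, then applying \eqref{eq:expert} and Jensen's inequality, gives
\[
\alpha\,\E\sum_{t=1}^T\Delta^t=\E\sum_{t\in K}\Delta^t\le C\,\E|K|^\beta\le C(\alpha T)^\beta .
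\]
Divide by $\alpha$, and average over $u$ according to the frozen policy.

\paragraph{Gradient descent.}
Let $w_s$ be the iterates, $v_s$ the subgradients, and $\eta_s=D/(G\sqrt s)$. Projection does not increase distances, so
\[
\ell^s(w_s)-\ell^s(u)\le\langle v_s,w_s-u\rangle\le\frac{\|w_s-u\|^2-\|w_{s+1}-u\|^2}{2\eta_s}+\frac{\eta_sG^2}2 .
\]
Sum over any interval contained in $\{1,\dots,n\}$. Since $1/\eta_s$ increases, the first terms total at most $D^2/(2\eta_n)$. The second terms total at most $DG\sqrt n$. The regret on the interval is at most $\frac32DG\sqrt n$ on every path. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:interval}}\label{app:upper}

Fix the best expert $j$ and a policy $u\in\Pi_j$. Let $V^t$ be the seed for round $t$, and let $a_j^t$ be what $j$ would recommend with this seed. Generate the forecaster's choices in round $t$ from an independent uniform variable $U^t\in[0,1]$, in such a way that $j$ is selected when $U^t<p_j$ and fed when $U^t<q_{i_j}$.

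Let $I_i$ be the interval of rounds played while $j$ is at level $i$, and let $E_i=\{I_i\ne\emptyset\}$. Put $\Delta^t=\ell^t(a_j^t)-\ell^t(u)$.

\paragraph{Step 1. Regret against the expert's recommendations.}

\begin{lemma}\label{lem:master}
With or without resets,
\[
\E\sum_{t=1}^T\big(\ell^t(a^t)-\ell^t(a^t_j)\big)\le4\sqrt{NT}+Nq_mT+8N\sum_{i=0}^{m-1}q_ih_{i+1}-\frac12\sum_{i=1}^mb_i\Pr(E_i).
\]
\end{lemma}

\begin{proof}
Define
\[
J(g)=\frac Tg+\sum_{i=0}^{m-1}\frac{4q_ih_{i+1}^2}{g+h_{i+1}},\qquad F(g)=q_mg-J(g),
\]
and the potential
\[
\Psi(L)=\max_{\lambda<\min_vL_v}\Big\{\lambda+\sum_{v=1}^NF(L_v-\lambda)\Big\}.
\]
Then $F'=\phi$, the function $F$ is concave, and the maximizer is the $\lambda$ used by the algorithm. We bound each change of $\Psi$ from below by keeping $\lambda$ fixed.

\emph{Loss updates.} The function $|\phi'|$ decreases, and $|\phi'(g)|\le2\phi(g)/g$. Hence for $d\ge0$,
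\[
F(g+d)-F(g)\ge\phi(g)d-\phi(g)d^2/g .
\]
If expert $v$ is selected, line 3 therefore raises $\Psi$ by at least $\ell^t(a^t)-1/(p_vg_v)$. Since $\sum_vT/g_v^2\le1$, the subtracted term has conditional expectation $\sum_v1/g_v\le\sqrt{N/T}$. In expectation, the loss updates raise $\Psi$ by at least $\E\sum_t\ell^t(a^t)-\sqrt{NT}$ in total.

\emph{Level changes.} When $v$ enters level $i$, we have $g_v>h_i$. So $g_v-b_i>h_{i-1}>0$, and $\lambda$ remains feasible. By concavity, $\Psi$ falls by at most
\[
F(g_v)-F(g_v-b_i)\le F(h_i)-F(h_{i-1}).
\]
Let $B_v$ be the total bonus given to $v$. Its level changes lower $\Psi$ by at most $F(h_0+B_v)-F(h_0)\le q_mB_v+J(h_0)$ in total.

\emph{Endpoints.} Taking $\lambda=-h_0$ gives $\Psi(0)\ge-h_0-NJ(h_0)$. At the end, $L_v=\widehat L_v-B_v$, where $\widehat L_v\ge0$ is the sum of the increments from line 3. Using $J\ge0$, $\lambda<L_j$ and $Nq_m\le1/2$,
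\[
\Psi(L)\le(1-Nq_m)L_j+q_m\sum_vL_v\le\widehat L_j-\tfrac12B_j+q_m\sum_v\widehat L_v-q_m\sum_vB_v .
\]

When we combine these estimates, the terms $q_m\sum_vB_v$ cancel. This leaves
\[
\E\sum_t\ell^t(a^t)\le\E\widehat L_j-\tfrac12\E B_j+q_m\sum_v\E\widehat L_v+\sqrt{NT}+h_0+2NJ(h_0).
\]
Finally, $\E\widehat L_j=\E\sum_t\ell^t(a_j^t)$ and $\E\widehat L_v\le T$. Also $\E B_j\ge\sum_{i\ge1}b_i\Pr(E_i)$ and $J(h_0)\le\sqrt{T/N}+4\sum_{i<m}q_ih_{i+1}$.
\end{proof}

\paragraph{Step 2. The expert's regret at one level.}

\begin{lemma}\label{lem:level}
For a no-regret expert with resets,
\[
\E\sum_{t\in I_i}\Delta^t\le\frac{C(q_iT)^\beta}{q_i}\Pr(E_i).
\]
For an interval expert without resets, with $M=|\{t:U^t<q_0\}|$,
\[
\E\sum_{t\in I_i}\Delta^t\le\frac C{q_i}\,\E\big[\mathbf 1_{E_i}M^\beta\big].
\]
\end{lemma}

\begin{proof}
The variable $\mathbf 1\{t\in I_i\}\Delta^t$ is independent of $U^t$. Therefore
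\begin{equation}\label{eq:thin}
q_i\,\E\sum_{t\in I_i}\Delta^t=\E\sum_{t\in I_i}\mathbf 1\{U^t<q_i\}\Delta^t .
\end{equation}
The event that $I_i$ begins in round $\sigma$ is determined by the $U^t$ and $V^t$ with $t<\sigma$. On this event, condition on $V^1,\dots,V^{\sigma-1}$ and on all of $U^1,\dots,U^T$. This fixes the expert's history at the start of $I_i$; call its length $n'$. It also fixes the list $t_1<\dots<t_n$ of rounds $t\ge\sigma$ with $U^t<q_i$. Let $\nu$ be the number of these rounds that lie in $I_i$.

The event $\{\nu\ge s\}$ depends only on the seeds $V^{t_1},\dots,V^{t_{s-1}}$ and on seeds of rounds outside the list. So $\nu$ is a stopping time for the expert run alone on rounds $t_1,\dots,t_n$ with their seeds. That run agrees with the actual one for its first $\nu$ steps. By \eqref{eq:expert}, the sum on the right of \eqref{eq:thin} has conditional expectation at most $C(n'+n)^\beta$.

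With resets, $n'=0$. Given the past before round $\sigma$, the variable $n$ is binomial with mean at most $q_iT$, and Jensen's inequality applies. Without resets, $n'+n\le M$. Summing over $\sigma$ proves both claims.
\end{proof}

\paragraph{Step 3. Properties of the parameters \eqref{eq:params}.}
Write $n_i=q_iT=\eps_i^{-1/\gamma}$. Since $r\ge\tau^\beta$, we have $e_1\ge e_0$ and $n_0\le\tau$. The recursion is monotone, so $(e_i)$ is nondecreasing. It follows that
\[
\eps_{i+1}\ge2\eps_i,\qquad\sum_iq_i\le2/N,\qquad h_{i+1}\le h_0+2b_{i+1}.
\]

Suppose that $r\ge\tau^{\theta_d}$ for an integer $d\ge0$. Then $e_0\ge r^{-(\gamma+\dots+\gamma^{d+1})}$. By induction $e_i\ge r^{-(\gamma+\dots+\gamma^{d+1-i})}$, so $e_{d+1}\ge1$ and $m\le d$. Taking $d=k$ shows that $m\le k$, as the theorem requires.

The recursion also gives
\[
n_i\eps_{i+1}=2r\cdot2^{-i\beta/\gamma}.
\]
Since $\eps_{m+1}\ge1$, we get $n_m\le2r$ and $Nq_m\le2r/\tau\le1/2$. Moreover,
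\[
\sum_{i<m}n_i\eps_{i+1}\le7r .
\]
Indeed, if $\beta\ge1/3$, the geometric series is at most $2r/(1-2^{-1/2})$. If $\beta<1/3$, then $\theta_1<1/2$, so $m\le1$ and the sum is at most $2r$. Consequently,
\[
8N\sum_{i<m}q_ih_{i+1}\le16\sqrt{NT}+32CN\sum_{i<m}n_i\eps_{i+1}\le16\sqrt{NT}+224\,CNr .
\]

\paragraph{Step 4. Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:level}, level $i$ contributes at most $CT\eps_i\Pr(E_i)$ to $\E\sum_t\Delta^t$. For $i\ge1$ this equals $\frac12b_i\Pr(E_i)$, which the negative term in Lemma~\ref{lem:master} cancels. Level $0$ contributes at most $CT\eps_0=CNr$. Since $\sqrt{NT}\le Nr$ and $C\ge1$,
\[
\E\sum_t\big(\ell^t(a^t)-\ell^t(u)\big)\le20\sqrt{NT}+2Nr+225\,CNr\le250\,CNr .
\]
Taking the supremum over $u$ proves the bound on $\Reg$.

If $k=0$, then $m=0$, and any given expert is fed independently in each round with probability $q_0$. Smoothness bounds its regret against its frozen policy by $CTn_0^{-\gamma}=CNr$. This replaces Lemma~\ref{lem:level} and gives the same bound on $\Regf$. \qed

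\paragraph{Step 5. Proof of Theorem~\ref{thm:interval}.}
Now use the parameters \eqref{eq:params2}, and put $n_0=q_0T=\tau/\Lambda$. Since $\tau\ge4$, the definitions give
\[
n_0\ge1,\qquad Nq_m\le\tau^{-1/2}\le\tfrac12,\qquad m\le\Lambda,\qquad\sum_iq_i\le\frac2N,\qquad\sum_{i=1}^m\frac1{q_i}\le4\sqrt{NT}.
\]
In particular $Nq_mT\le\sqrt{NT}$. Again $h_{i+1}\le h_0+2b_{i+1}$, so $q_ih_{i+1}\le q_ih_0+16Cn_0^\beta$ and
\[
8N\sum_{i<m}q_ih_{i+1}\le16\sqrt{NT}+128\,CN\Lambda n_0^\beta .
\]

The variable $M$ is binomial, with mean $n_0$ and variance at most $n_0$. Also
\[
M^\beta\le(2n_0)^\beta+(M-2n_0)_+\le2n_0^\beta+\frac{(M-n_0)^2}{4n_0}.
\]
By Lemma~\ref{lem:level}, a level $i\ge1$ thus contributes at most $\frac12b_i\Pr(E_i)+C/(4q_i)$. By Jensen's inequality, level $0$ contributes at most $Cn_0^\beta/q_0=CN\Lambda n_0^\beta$. Adding Lemma~\ref{lem:master} gives
\[
\Reg\le(21+C)\sqrt{NT}+129\,CN\Lambda n_0^\beta .
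\]
Since $N\Lambda n_0^\beta=T^\beta(N\Lambda)^{1-\beta}$, the theorem follows. \qed

\end{document}
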